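\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{xspace}
\usepackage{microtype}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\So}{\Sigma_{o}}
\newcommand{\Suo}{\Sigma_{uo}}
\newcommand{\PT}{P_{T}}
\newcommand{\Init}{\mathrm{Init}}
\DeclareMathOperator{\sz}{size}
\newcommand{\EXPSPACE}{\textsc{ExpSpace}\xspace}

\begin{document}

\title{A Decidable Size Trichotomy for Exact Supervisors\\ of Isomorphic Agents without Shared Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

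\begin{abstract}
A supervisor for isomorphic agents is scalable if its size does not depend on the number of agents. Under partial observation, the known conditions for such a supervisor to be as permissive as the monolithic one are only sufficient. We solve the problem for agents without shared events and for prefix-closed regular specifications over the template that are controllable and observable for every number of agents. We show that the smallest supervisor achieving the specification for $n$ agents has $O(1)$, $n^{\Theta(1)}$, or $2^{\Theta(n)}$ states. In the first case, one template supervisor works for all $n$. In the second, a finite control with a fixed number of registers for agent names works for all $n$. In the third, a constant number of bits per agent is necessary and sufficient. We characterize the three cases and show that recognizing each of them is \textsc{ExpSpace}-complete. Finally, we show that the hypotheses matter: with one shared event, or for maximally permissive control of an unobservable specification, the size can be doubly exponential, and for arbitrary regular specifications the existence of a maximally permissive template supervisor is undecidable.
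\end{abstract}

\begin{IEEEkeywords}
Discrete-event systems, Multi-agent systems, Supervisory control, Partial observation, Scalability, State complexity
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A multi-agent discrete-event system (DES) consists of many copies of a few templates, such as the robots of a warehouse or the machines of a production line~\cite{LCL19,LKL22}. The specification typically says what may happen, but not which agent does it, and so it stays the same when agents join or leave. One would like the supervisor to stay the same as well. The standard construction is far from this goal: the plant is exponential in the number of agents, and under partial observation the supervisor is a subset construction on top of the plant.

The similarity of agents has been exploited through quotient automata~\cite{RL06}, requirement templates~\cite{SL17}, and state-tree structures~\cite{JGXW17}. Liu \emph{et al.}~\cite{LCL19,LKL22} remove the dependence on the number of agents altogether. They erase the names of the agents by a \emph{relabeling} and synthesize a supervisor over the template events. Such a \emph{template supervisor} knows what was observed, but not who did it. To guarantee that it is as permissive as the monolithic supervisor, they require \emph{relabeling observation consistency} (ROC) and a local companion condition.

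Masopust~\cite{Mas26,LOC26} determined the complexity of verifying both conditions for a given plant. He also refuted the claim of~\cite{LKL22} that ROC holds whenever the agents share no events: it fails for two simple machines, and for the small factory of~\cite{LKL22}. The names of the agents thus carry information. As he points out, however, a failure of ROC does not mean that the supervisor needs this information.

This leaves open the questions for which ROC was introduced. When does a scalable supervisor with the permissiveness of the monolithic one exist? Can this be decided for all numbers of agents at once? If no such supervisor exists, how much about the individual agents has to be remembered?

\subsubsection*{Contributions}
We answer these questions for agents without shared events and for prefix-closed regular specifications over the template that are \emph{achievable}, that is, controllable and observable for every number of agents. The monolithic supervisor then enforces exactly the specification. The closed loop of every template supervisor is given by such a specification, so the assumption says that the target behavior can at least be written down on the template. The template may be nondeterministic, and controllable events may be unobservable.

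Our main result is a trichotomy (Theorem~\ref{thm:main} and Table~\ref{tab:main}): the least number of states of a supervisor that achieves the specification for $n$ agents is $O(1)$, $n^{\Theta(1)}$, or $2^{\Theta(n)}$. The lower bounds apply to arbitrary supervisors, designed separately for each $n$ and with no symmetry, whereas the upper bounds are attained by one effective construction for all $n$. Consequently, if $n^{o(1)}$ states suffice, then so does a template supervisor, and if $2^{o(n)}$ states suffice, then so does a supervisor that remembers boundedly many names. The second exponential of the standard construction is never needed (Theorem~\ref{thm:upper}).

The cases are separated by two kinds of conflicts (Definitions~\ref{def:repl} and~\ref{def:templ}), and recognizing each case is \EXPSPACE-complete (Theorem~\ref{thm:complexity}). For an achievable specification, ROC for all $n$ implies the first case even without the companion condition (Corollary~\ref{cor:roc}). A plant that violates ROC can fall into any of the three cases, depending on the specification (Example~\ref{ex:sort}).

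Finally, we show that the trichotomy fails if the agents share an event or if the specification is not achievable (Proposition~\ref{prop:double}). Without achievability, even the existence of a maximally permissive template supervisor is undecidable (Proposition~\ref{prop:undec}).

\subsubsection*{Related results}
We use several classical tools: the counting of identical processes~\cite{GS92}, the twin construction for observability~\cite{Tsi89}, and the view of a supervisor as a cover by mutually consistent sets of states~\cite{VW86,SW04}. Our upper bound in the bounded case is essentially an instance of the theorem of Czerwi\'nski \emph{et al.}~\cite{CLM18} that disjoint coverability languages are separated by a regular language; we include a short direct proof. Register supervisors are modeled on finite-memory automata~\cite{KF94}, and a plant running together with its specification resembles a weak class memory automaton~\cite{CMO15}. A trichotomy of constant, logarithmic, and linear space is known for a different problem, the recognition of regular languages in a sliding window~\cite{GHK18}. The main new steps here are Lemmata~\ref{lem:hybrid}, \ref{lem:table}, and~\ref{lem:merge}, which show how much a supervisor may forget.

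\section{Preliminaries}\label{sec:prelim}
For background on supervisory control, see~\cite{CL08}. All states of our automata are final, and transition functions may be partial.

A \emph{template} is a nondeterministic finite automaton $H=(Q,T,\delta,Q_0)$ with $\delta\subseteq Q\times T\times Q$ and $Q_0\ne\emptyset$. We put $d=|Q|$. Each event of $T$ is observable or unobservable and, independently, controllable or uncontrollable.

A \emph{population} is a finite set $N$ of agents. Agent $i$ runs a copy of $H$ over its own events $\tau_i$, for $\tau\in T$, which inherit their status from $\tau$. These events form the alphabet $\Sigma=\So\mathbin{\dot\cup}\Suo$. A \emph{plant state} is a map $f\colon N\to Q$, and a \emph{path} is a sequence of moves, in each of which one agent takes one transition. The \emph{plant} $L_N$ consists of the labels of the paths that start in $Q_0^N$. The \emph{relabeling} is the morphism $R$ with $R(\tau_i)=\tau$. The projections $P$ and $\PT$ erase the unobservable events of $\Sigma$ and $T$, respectively.

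A \emph{specification} is a deterministic finite automaton $E=(Y,T,\eta,y_0)$. It defines the legal behavior
\[
  K_N = L_N\cap R^{-1}(L(E))\,.
\]
For $N=\{1,\dots,n\}$ with $n\ge1$, we write $L_n$ and $K_n$.

A \emph{supervisor} for $N$ is a complete deterministic finite automaton over $\So$, each state of which \emph{disables} a set of controllable events. Its \emph{closed loop} is the least language that contains $\varepsilon$ and, with every string $s$, each $se\in L_N$ such that $e$ is not disabled in the state reached by $P(s)$. The supervisor \emph{achieves} $K_N$, or is \emph{exact}, if its closed loop is $K_N$. It then remains exact for every prefix-closed sublanguage of the plant, and in particular for every subpopulation.

\begin{definition}\label{def:ach}
The pair $(H,E)$ is \emph{achievable} if, for every $n$, some supervisor achieves $K_n$. In that case, $\sz(n)$ denotes the least number of states of such a supervisor.
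\end{definition}

Equivalently, every $K_n$ is controllable and observable with respect to $L_n$~\cite{LW88}. Constants in asymptotic notation depend on $H$ and $E$, and $n^{\Theta(1)}$ means between $n^{\epsilon}$ and $n^{C}$ for some $\epsilon,C>0$ and all large $n$.

\begin{problem}\label{prob:main}
Given an achievable pair $(H,E)$, determine the growth of $\sz(n)$.
\end{problem}

Two kinds of supervisors have a finite description independent of $N$. In a \emph{template supervisor}, transitions and decisions depend on an event only through its $R$-image. A \emph{register supervisor} has a finite control and a fixed number $\rho$ of registers, each empty or holding the name of an agent. Of an event $\tau_i$, it sees $\tau$ and which registers hold $i$. Together with the control state, this determines whether $\tau_i$ is disabled. If $\tau_i$ is observed, it also determines the next control state and how the registers are refilled from the stored names and $i$. For $n$ agents, a register supervisor has $O(n^\rho)$ states.

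The relabeling is \emph{ROC} for $L_N$ if, whenever $s\in L_N$ and $t\in R(L_N)$ satisfy $\PT(R(s))=\PT(t)$, some $z\in L_N$ has $R(z)=t$ and $P(z)=P(s)$~\cite{LKL22}.

\begin{example}\label{ex:sort}
A robot loads a part of one of two kinds ($a$ or $b$), docks at a station ($c$), drops the part ($u$ or $v$, according to its kind), and pushes it left or right ($l$ or $r$). The template has the initial state $0$ and the transitions
\[
  0\xrightarrow{a}1\xrightarrow{c}3\xrightarrow{u}5,\quad
  0\xrightarrow{b}2\xrightarrow{c}4\xrightarrow{v}5,\quad
  5\xrightarrow{l,r}0\,.
\]
The events $u,v$ are unobservable and uncontrollable, and the others are observable and controllable. The specification $E_\infty$ requires that erasing $a$ and $b$ leave a prefix of a string of $\{cul,cvr\}^*$. The specification $E_m$ requires in addition that the number of loads minus the number of pushes stay between $0$ and $m$. All of them are achievable, by remembering the load of each robot and which robot is docked.

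For $n\ge2$, ROC fails: $abcv\in R(L_n)$, but no string with this image has the observation $a_1b_2c_1$. We shall see that $\sz(n)$ is bounded for $E_1$, polynomial for $E_2$, and exponential for $E_\infty$.
\hfill$\diamond$
\end{example}

\begin{remark}\label{rem:groups}
One template suffices to model $g$ groups with pairwise disjoint template alphabets, as in~\cite{LCL19}. Let $H$ be the disjoint union of the templates. Up to renaming, the plant with $n$ agents per group contains $L_n$ and is contained in $L_{gn}$. Its smallest exact supervisor thus has between $\sz(n)$ and $\sz(gn)$ states, and the classification is unchanged.
\end{remark}

A \emph{vector addition system with states} (VASS) is a finite automaton whose transitions add integer vectors to counters that must stay nonnegative. Its configurations with the same control state are compared componentwise. We use the following facts.
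\begin{enumerate}
\item[(V1)] The configurations from which a given upward-closed set is reachable form an upward-closed set, whose finitely many minimal elements are computable from those of the given set~\cite{FS01}.
\item[(V2)] Deciding whether a configuration above a given one is reachable (\emph{coverability})~\cite{Rac78}, and whether a given counter is bounded on the reachable configurations~\cite{Dem13}, is in \EXPSPACE.
\item[(V3)] Reachability of a control state from the zero vector is \EXPSPACE-hard, even if each transition changes at most one counter, and by one~\cite{Lip76}.
\end{enumerate}

\section{Conflicts and Agreement}\label{sec:conf}

\subsection{Configurations}
A \emph{configuration} over $N$ is a pair $\alpha=(y,f)$ of a state $y\in Y$ and a plant state $f$. An event $\tau_i$ is \emph{possible} in $\alpha$ if $f(i)$ has a transition under $\tau$. A possible event $\tau_i$ is \emph{legal} if $\eta(y,\tau)$ is defined, and \emph{illegal} otherwise. A \emph{run} from $\alpha$ is a path from $f$ whose label $s$ has $\eta(y,R(s))$ defined; it ends in the configuration formed by this state and the last plant state. A configuration is \emph{reachable} if it ends a run from $\Init_N=\{y_0\}\times Q_0^N$. The labels of these runs form $K_N$.

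For $W\subseteq N$, the \emph{restriction} of $\alpha$ is $\alpha|_W=(y,f|_W)$. For a map $g\colon J\to Q$ with $J\cap N=\emptyset$, we put $\alpha+g=(y,f\cup g)$, and $\alpha+q$ stands for adding one agent in state $q$. A configuration is \emph{coverable} if it is a restriction of a reachable one. Since agents may stay idle, a run from $\alpha|_W$ is also a run from $\alpha$. In particular, runs preserve coverability. All these notions are invariant under renaming the agents.

\begin{definition}\label{def:conf}
Configurations $\alpha$ and $\beta$ over $N$ \emph{conflict} if runs from $\alpha$ and $\beta$ with the same observation end in configurations such that some event is legal in one and illegal in the other. Otherwise they \emph{agree}, written $\alpha\sim\beta$. A set is \emph{coherent} if any two of its members, equal or not, agree.
\end{definition}

Agreement is symmetric, but in general not transitive. We therefore also use an equivalence. Write $y\equiv_f y'$, and call $(y,f)$ and $(y',f)$ \emph{equivalent}, if the same paths are runs from both. The relation $\equiv_f$ depends only on the number of agents that $f$ puts in each state. Equivalent configurations have the same legal and illegal events and remain equivalent after a common move, so they agree with the same configurations. Moreover,
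\begin{equation}\label{eq:equiv}
  (y,f)\sim(y',f)\ \implies\ y\equiv_f y'\,,
\end{equation}
because a shortest path that is a run from only one of the two exhibits a conflict.

For a set $Z$ of configurations and $e\in\So\cup\{\varepsilon\}$, let $Z\cdot e$ be the set of the ends of the runs from $Z$ with a label in $\Suo^*e$. If $Z$ is coherent, then so is $Z\cdot e$. Let $D(Z)$ be the set of events that are illegal in some member of $Z\cdot\varepsilon$. We write $Z\sqsubseteq Z'$ if each member of $Z$ is equivalent to a member of $Z'$.

\begin{lemma}\label{lem:sup}
Let $N$ be a population.
\begin{enumerate}
\item If a supervisor achieves $K_N$ and is in the same state after two strings of $K_N$, then any two configurations reached by these strings agree.
\item Assume that no uncontrollable event is illegal in a reachable configuration. Consider a supervisor whose states are coherent sets, whose initial state $Z_0$ satisfies $\Init_N\sqsubseteq Z_0$, whose transitions $(Z,e,Z')$ satisfy $Z\cdot e\sqsubseteq Z'$, and which disables in $Z$ the controllable events of $D(Z)$. Then it achieves $K_N$.
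\end{enumerate}
\end{lemma}
\begin{proof}
1) Extend the two strings by the runs of a conflict. The supervisor is again in the same state after both, and it has to both enable and disable one event.

2) Let $s\in K_N$ lead the supervisor to $Z$. By induction on $|s|$, each configuration reached by $s$ is equivalent to a member of $Z\cdot\varepsilon$. If $se\in L_N$, then $e$ is possible in one of these configurations. If $se\notin K_N$, then $e$ is illegal there, and hence it is controllable and belongs to $D(Z)$. If $se\in K_N$, then $e$ is legal there, and $e\notin D(Z)$ by coherence.
\end{proof}

Taking $Z'=Z\cdot e$ in part 2, we see that $(H,E)$ is achievable if and only if, for every $N$, the set $\Init_N$ is coherent and no uncontrollable event is illegal in a reachable configuration. In that case, every coverable configuration agrees with itself by part 1.

The next lemma replaces transitivity. It relies on the agents having no common events.

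\begin{lemma}\label{lem:hybrid}
Let $\alpha,\beta,\gamma$ be configurations over $N$ such that the state of each agent in $\beta$ equals its state in $\alpha$ or its state in $\gamma$. If $\alpha\sim\beta$ and $\beta\sim\gamma$, then $\alpha\sim\gamma$.
\end{lemma}
\begin{proof}
Let $J$ be the set of agents that have the same state in $\beta$ as in $\alpha$. Take runs from $\alpha$ to $\alpha'$ and from $\gamma$ to $\gamma'$ labeled by $s_0e_1s_1\cdots e_ms_m$ and $t_0e_1t_1\cdots e_mt_m$, where $e_j\in\So$ and $s_j,t_j\in\Suo^*$. Let $w_j$ consist of the events of $s_j$ that belong to agents in $J$, followed by the events of $t_j$ that belong to agents outside $J$. Then $w_0e_1w_1\cdots e_mw_m$ labels a path from the plant state of $\beta$, along which the agents of $J$ move as in the first run and the others as in the second.

This path is a run from $\beta$. Otherwise, consider its first illegal event. The same event occurs in one of the two given runs after a prefix with the same observation, and it is legal there. Hence $\beta$ would conflict with $\alpha$ or with $\gamma$.

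Let $\beta'$ be the end of the new run. Each agent has in $\beta'$ its state from $\alpha'$ or from $\gamma'$. An event that is legal in one of $\alpha',\gamma'$ and illegal in the other is possible in both, and hence in $\beta'$. Whether it is legal or illegal in $\beta'$, we obtain a conflict of $\beta$ with $\alpha$ or with $\gamma$. So there is no such event.
\end{proof}

\subsection{Two Finiteness Lemmata}
The \emph{counting system} is the VASS with the control states $Y$ and one counter for each state of $Q$. For $(p,\tau,q)\in\delta$ with $\eta(y,\tau)$ defined, it has a transition from $y$ to $\eta(y,\tau)$, labeled by $\tau$, that requires a token in $p$ and moves it to $q$. (Requiring a token is simulated by a decrement followed by an increment.) Its runs are the runs above with the names of the agents forgotten.

The \emph{twin system} has the control states $Y\times Y$ and one counter for each pair in $Q\times Q$. It represents $(y,f)$ and $(y',f')$ by counting the pairs $(f(i),f'(i))$. An unobservable event advances one component of one token and the same component of the control state. An observable event advances both components of one token and of the control state.

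\begin{lemma}\label{lem:small}
There is a computable $k$ such that $\alpha\sim\beta$ if and only if $\alpha|_W\sim\beta|_W$ for all sets $W$ of at most $k$ agents. Agreement is inherited by all restrictions.
\end{lemma}
\begin{proof}
A conflict of restrictions is a conflict in which the other agents are idle. Conversely, two configurations conflict if and only if the twin system can lead from them to a control state $(y,y')$ and a token $(p,p')$ such that, for some $\tau$, both $p$ and $p'$ have a transition under $\tau$ and exactly one of $\eta(y,\tau)$ and $\eta(y',\tau)$ is defined. This target is upward closed. Let $k$ bound the number of tokens in the minimal elements provided by (V1). Each conflicting pair lies above a minimal element, whose tokens select $W$.
\end{proof}

\begin{lemma}\label{lem:pump}
There are constants $k$ and $\lambda$, with $k$ computable, that have the following property. Let $\alpha$ be a coverable configuration over $N$, and let $g\colon J\to Q$ take only values that are held by at least $k$ agents in $\alpha$. Then $\alpha+g$ is a restriction of a reachable configuration with at most $\lambda(|N|+|J|+1)$ agents.
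\end{lemma}
\begin{proof}
Consider the Karp--Miller tree~\cite{KM69} of the counting system, whose root has the control state $y_0$, the value $\omega$ on $Q_0$, and $0$ elsewhere. A child is obtained by firing one transition and then accelerating: if the result $(y,\mathbf v)$ has an ancestor $(y,\mathbf u)$ with $\mathbf u\le\mathbf v$, the entries with $\mathbf u(q)<\mathbf v(q)$ become $\omega$. A branch ends when a label repeats. The tree is finite and computable, and each reachable configuration of the counting system lies below some node.

Let $\mathbf v[m]$ be $\mathbf v$ with $\omega$ replaced by $m$. Call $(y,\mathbf v)$ \emph{cheap} if, for every $m\ge1$, a configuration above $(y,\mathbf v[m])$ is reachable with $O(m)$ agents. We show that all nodes are cheap. The root is cheap, and firing a transition preserves cheapness, as we may start from $\mathbf v[m+1]$. Consider an acceleration of a cheap pair $(y,\mathbf v)$ to $(y,\mathbf v')$, and let $w$ be the sequence of transitions leading from the ancestor $(y,\mathbf u)$. The entries that are finite in $\mathbf v$ are finite along the whole branch. On these entries, $w$ can be fired from $\mathbf u$, hence from any larger vector, and it has the effect $\mathbf v-\mathbf u\ge0$. The other entries lose at most $|w|$. Thus, from any vector above $\mathbf v[(|w|+1)m]$, we can fire $w$ $m$ times and arrive above $\mathbf v'[m]$.

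Let $k$ exceed all finite entries of the tree, and let $\lambda$ bound the constants of cheapness. A node $(y,\mathbf v)$ above $\alpha$ has $\omega$ at all values of $g$. Hence $\alpha+g$ lies below $(y,\mathbf v[|N|+|J|+1])$, and renaming the agents gives the claim.
\end{proof}

From now on, $k\ge1$ is large enough for both lemmata. A state is \emph{crowded} in a configuration if at least $k$ agents hold it. In Sections~\ref{sec:upper}--\ref{sec:bounded}, the pair $(H,E)$ is achievable.

\section{A Single-Exponential Upper Bound}\label{sec:upper}
There are $|Y|d^n$ configurations, and a state estimate is a set of them. We first show that the plant states in an estimate form a product. The state of the specification may still depend on the hidden states of all agents, and we then show that, up to equivalence, it depends on boundedly many.

A set $Z$ of configurations over $N$ is a \emph{box} if its plant states form a product $\prod_{i\in N}B_i$ of nonempty sets. We call $B_i$ the \emph{side} of agent $i$. A box is \emph{sound} if it is coherent and its members are coverable. The set $\Init_N$ is a sound box. For $M\subseteq N$, put $Z_M=\{\alpha|_M:\alpha\in Z\}$; if $Z$ is a sound box, then so is $Z_M$.

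\begin{lemma}\label{lem:box}
Let $Z$ be a sound box and $e\in\So\cup\{\varepsilon\}$.
\begin{enumerate}
\item The set $Z\cdot e$ is empty or a sound box.
\item Let $M\subseteq N$ contain the agent of $e$, if any. Then each member of $Z_M\cdot e$ is a restriction of a member of $Z\cdot e$, and the two sets are both empty or have the same sides on $M$. An event of an agent in $M$ belongs to $D(Z)$ if and only if it belongs to $D(Z_M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma$ be the set of events that are legal in some member of $Z\cdot\varepsilon$. By coherence, they are illegal in no member of $Z\cdot\varepsilon$. Hence, by induction on its length, a path with a label in $\Suo^*e$ from a member of $Z$ is a run if and only if all its events belong to $\Gamma$.

1) This condition concerns each agent separately. Paths of the individual agents that satisfy it can be concatenated, with the agent of $e$ last, and every combination of their starting states occurs in $Z$. The final plant states therefore form a product. Coherence and coverability are inherited from $Z$.

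2) A run from $Z_M$ extends to a run from $Z$ by idle agents. Conversely, by the condition above, deleting the moves of the agents outside $M$ from a run with a label in $\Suo^*e$ leaves a run, and the final states of the agents in $M$ are unchanged. If an event of an agent in $M$ is illegal after an unobservable run, it is possible after the shortened run, and coherence makes it illegal there as well.
\end{proof}

An agent of a box is \emph{common} if at least $2kd$ agents have its side, and \emph{rare} otherwise. The set $I$ of rare agents has fewer than
\[
  \rho = 2kd\cdot2^d
\]
elements. Let $\Omega$ be the union of the sides of the common agents. A member of the box is \emph{rich} if each state of $\Omega$ is held in it by at least $2k$ common agents. The agents with a common side can be distributed evenly over that side. For each $h\in\prod_{i\in I}B_i$, we can therefore choose a rich member $(\theta(h),f_h)$ with $f_h|_I=h$. For any such choice, put
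\begin{equation}\label{eq:table}
  Z^*=\Bigl\{(\theta(f|_I),f) : f\in\prod_{i\in N}B_i\Bigr\}.
\end{equation}
We say that a box of the form~\eqref{eq:table} has the \emph{table} $\theta$ on $I$.

\begin{lemma}\label{lem:table}
If $Z$ is a sound box, then $Z^*$ is a sound box and $Z\sqsubseteq Z^*$.
\end{lemma}
\begin{proof}
Let $(y,f)\in Z$ and $h=f|_I$, and let $W$ be a set of at most $k$ agents. Let $f'$ equal $f$ on $W$ and $f_h$ elsewhere. Since $Z$ is a box, it has a member $(y',f')$. Restricting $(y,f)\sim(y',f')$ to $W$ and applying~\eqref{eq:equiv} gives $y\equiv_{f|_W}y'$.

For $w\in W\setminus I$, we have $f(w)\in\Omega$. By richness, there are pairwise distinct common agents $w'\notin W$ with $f_h(w')=f(w)$. Let $W'$ consist of these agents and of $W\cap I$. On $W'$, the maps $f'$ and $f_h$ coincide, and they are a renaming of $f|_W$. Restricting $(y',f')\sim(\theta(h),f_h)$ to $W'$ thus gives $y'\equiv_{f|_W}\theta(h)$.

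By transitivity, $(y,f)|_W$ and $(\theta(h),f)|_W$ are equivalent. As the former agrees with itself, the two agree. This holds for all $W$, so Lemma~\ref{lem:small} and~\eqref{eq:equiv} show that $(y,f)$ and $(\theta(h),f)$ are equivalent. Hence $Z\sqsubseteq Z^*$. Since the two boxes have the same plant states, also $Z^*\sqsubseteq Z$, and so $Z^*$ is coherent.

Finally, up to renaming, $(\theta(h),f)$ is a restriction of $(\theta(h),f_h)+g$, where $g$ is a copy of $f|_{N\setminus I}$. The values of $g$ lie in $\Omega$ and are crowded in $(\theta(h),f_h)$. By Lemma~\ref{lem:pump}, $(\theta(h),f)$ is coverable.
\end{proof}

\begin{theorem}\label{thm:upper}
If $(H,E)$ is achievable, then $\sz(n)=O(2^{dn})$. An exact supervisor of this size can be run online with $O(n)$ operations per observed event.
\end{theorem}
\begin{proof}
Take as states the sound boxes that have a table on their rare agents. There are at most $2^{dn}|Y|^{d^\rho}$ of them. Start in $\Init_N$, which has a constant table, and move from $Z$ under $e$ to $(Z\cdot e)^*$, or stay in $Z$ if $Z\cdot e=\emptyset$. By Lemmata~\ref{lem:box} and~\ref{lem:table}, Lemma~\ref{lem:sup}(2) applies.

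The supervisor stores the sides and the table. For $M\supseteq I$, these give $Z_M$ directly. By Lemma~\ref{lem:box}(2), the decisions for agent $j$, and its new side after an event of agent $i$, are computed with $M=I\cup\{i,j\}$. The new table is computed with $M$ consisting of $I$, of $i$, of the new rare agents, and of $2kd$ agents for each new common side. These are $O(n)$ computations on populations of bounded size.
\end{proof}

\section{Polynomial versus Exponential Size}\label{sec:poly}
A supervisor needs a bit for each of many agents if these agents can wait in either of two states and the difference matters later. We show that this is the only reason for exponential size.

\begin{definition}\label{def:repl}
A \emph{replicable conflict} consists of a configuration $\alpha$ and states $p,q\in Q$ such that $\alpha+p$ conflicts with $\alpha+q$, where the added agent is the same, and $\alpha+g$ is coverable for every map $g$ with values in $\{p,q\}$.
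\end{definition}

Here $p\ne q$, because coverable configurations agree with themselves. By Lemma~\ref{lem:pump}, the second requirement holds whenever $\alpha$ is coverable and $p,q$ are crowded in $\alpha$.

\begin{proposition}\label{prop:exp}
If an achievable pair has a replicable conflict, then $\sz(n)=2^{\Omega(n)}$.
\end{proposition}
\begin{proof}
Add $k$ agents in $p$ and $k$ agents in $q$ to $\alpha$. The conflict persists, so we may assume that $p$ and $q$ are crowded in $\alpha$. Let $N_0$ be its population, let $n$ be large, and let $J$ be a set of $m=\lfloor n/\lambda\rfloor-|N_0|-1$ new agents. Fix a population $N\supseteq N_0\cup J$ of size $n$. By Lemma~\ref{lem:pump}, after renaming and adding idle agents, each $\alpha+g$ with $g\colon J\to\{p,q\}$ is a restriction of a reachable configuration $\alpha_g$ over $N$.

If $g(j)\ne g'(j)$, then the restrictions of $\alpha_g$ and $\alpha_{g'}$ to $N_0\cup\{j\}$ conflict, and hence so do $\alpha_g$ and $\alpha_{g'}$. By Lemma~\ref{lem:sup}(1), an exact supervisor has at least $2^m$ states.
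\end{proof}

\begin{lemma}\label{lem:crowd}
Assume that there is no replicable conflict. Let $\alpha$ be coverable, and let $g,g'\colon J\to Q$ take only values that are crowded in $\alpha$. Then $\alpha+g\sim\alpha+g'$.
\end{lemma}
\begin{proof}
We use induction on the number of agents at which $g$ and $g'$ differ. If there is none, then $\alpha+g$ is coverable by Lemma~\ref{lem:pump} and agrees with itself. If $j$ is the only one, then a conflict would make $\alpha+g|_{J\setminus\{j\}}$, $g(j)$, and $g'(j)$ a replicable conflict. Otherwise, obtain $g''$ from $g$ by changing one differing value to that of $g'$. By induction, $\alpha+g\sim\alpha+g''$ and $\alpha+g''\sim\alpha+g'$, and Lemma~\ref{lem:hybrid} applies.
\end{proof}

The supervisor may now forget which common agent has which side. With the notation of~\eqref{eq:table}, let
\[
  Z^\circ=\Bigl\{(\theta(h),h\cup g) : h\in\prod_{i\in I}B_i,\ g\in\Omega^{N\setminus I}\Bigr\}.
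\]

\begin{lemma}\label{lem:merge}
Assume that there is no replicable conflict. If $Z$ is a sound box, then $Z^\circ$ is a sound box and $Z\sqsubseteq Z^\circ$.
\end{lemma}
\begin{proof}
The set $Z^\circ$ is a box containing $Z^*$, and its members are coverable by the last paragraph of the proof of Lemma~\ref{lem:table}. To prove coherence, take members $\alpha=(\theta(h),h\cup g)$ and $\gamma=(\theta(h'),h'\cup g')$, and put $\beta=(\theta(h'),h'\cup g)$.

We first show $\alpha\sim\beta$. Let $W$ be a set of at most $k$ agents. Each state of $\Omega$ lies in the sides of at least $k$ common agents. For $w\in W\setminus I$, we can thus choose pairwise distinct common agents $w'$ with $g(w)\in B_{w'}$. Take $\tilde g\in\prod_{i\notin I}B_i$ with $\tilde g(w')=g(w)$. The configurations $(\theta(h),h\cup\tilde g)$ and $(\theta(h'),h'\cup\tilde g)$ belong to $Z^*$, and so they agree. Their restrictions to $W\cap I$ and the agents $w'$ are a renaming of $\alpha|_W$ and $\beta|_W$. Lemma~\ref{lem:small} gives $\alpha\sim\beta$.

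Next, let $\zeta$ be the rich member $(\theta(h'),f_{h'})$ with its common agents renamed to agents outside $N$. It is coverable, and all states of $\Omega$ are crowded in it. By Lemma~\ref{lem:crowd}, $\zeta+g\sim\zeta+g'$. Restricting to $N$ gives $\beta\sim\gamma$.

The plant state of $\beta$ equals that of $\gamma$ on $I$ and that of $\alpha$ elsewhere. By Lemma~\ref{lem:hybrid}, $\alpha\sim\gamma$.
\end{proof}

\begin{proposition}\label{prop:reg}
If an achievable pair has no replicable conflict, then one can compute a register supervisor that achieves $K_n$ for every $n$. In particular, $\sz(n)=O(n^\rho)$.
\end{proposition}
\begin{proof}
It suffices to consider $n\ge\rho+2kd$, because exactness passes to subpopulations. Take as states the sound boxes given by a table on a set $I$ of fewer than $\rho$ agents, in which all agents outside $I$ have the same side. Start in $\Init_N$ with $I=\emptyset$, and move from $Z$ under $e$ to $(Z\cdot e)^\circ$, or stay in $Z$ if $Z\cdot e=\emptyset$. By Lemmata~\ref{lem:box}, \ref{lem:merge}, and~\ref{lem:sup}(2), this supervisor is exact, however the rich members are chosen.

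Store the names of the agents of $I$ in the registers. The sides and the table, indexed by registers, range over a finite set independent of $n$, and they form the control state. It remains to make the transitions and the decisions independent of $n$.

Let $e=\tau_i$, and let $M$ consist of $I\cup\{i\}$ and $2kd$ further agents. Up to renaming, $Z_M$ and $e$ are determined by the control state, by $\tau$, and by the register that holds $i$, if any. In $Z\cdot e$, all agents outside $I\cup\{i\}$ have the same side by symmetry, and hence they are common. By Lemma~\ref{lem:box}(2), $Z_M\cdot e$ and $Z\cdot e$ therefore have the same rare agents and the same set $\Omega$, and rich members of the former extend to rich members of the latter. We choose the rich members in $Z_M\cdot e$ by a fixed rule. This determines the next control state, and the new registers hold a subset of $I\cup\{i\}$. The decision on an event $\tau_j$ is read from $Z_{I\cup\{j\}}$, again by Lemma~\ref{lem:box}(2). Since $k$ is computable, these are finitely many finite computations.
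\end{proof}

\section{Bounded versus Polynomial Size}\label{sec:bounded}
The second kind of conflict says that the specification is no longer observable once the names of the agents are erased.

\begin{definition}\label{def:templ}
A \emph{template conflict} consists of a population $N$, strings $s,t\in K_N$ with $\PT(R(s))=\PT(R(t))$, and events $\tau_i,\tau_j$ with $s\tau_i\in K_N$ and $t\tau_j\in L_N\setminus K_N$.
\end{definition}

A template conflict clearly defeats template supervisors. It also defeats every other supervisor of subpolynomial size.

\begin{proposition}\label{prop:root}
If an achievable pair has a template conflict, then $\sz(n)=n^{\Omega(1)}$.
\end{proposition}
\begin{proof}
Let the conflict use $\nu$ agents, and write $\PT(R(s))=a^1\cdots a^\ell$. Take an exact supervisor for $n$ agents with $m$ states and the initial state $x_0$, and put $A_0=\{1,\dots,n\}$. For $j=1,\dots,\ell$, the pigeonhole principle gives a state $x_j$ and a set $A_j\subseteq A_{j-1}$ with $|A_j|\ge|A_{j-1}|/m$ such that $a^j_i$ leads from $x_{j-1}$ to $x_j$ for all $i\in A_j$. Choose $A\subseteq A_\ell$ with $|A|\ge|A_\ell|/2$ such that $x_\ell$ makes the same decision on all $\tau_i$ with $i\in A$.

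If $|A|\ge\nu$, rename the agents of the conflict into $A$. Both strings then lead to $x_\ell$, where one of the two events has to be enabled and the other disabled, which is impossible. Hence $m^\ell>n/(2\nu)$. As this holds for every $n$, we have $\ell\ge1$ and $m>(n/(2\nu))^{1/\ell}$.
\end{proof}

\begin{proposition}\label{prop:templ}
If an achievable pair has no template conflict, then one can compute a template supervisor that achieves $K_n$ for every $n$.
\end{proposition}
\begin{proof}
In a configuration of the counting system, call $\tau$ legal or illegal if it is so for some token. Two such configurations \emph{clash} if runs with the same $\PT$-image lead from them to configurations such that some $\tau$ is legal in one and illegal in the other. No two initial configurations clash, since padding the smaller one with idle agents would give a template conflict. The absence of a clash is preserved by an unobservable step of either configuration, and by steps of both under the same observable event.

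Apply (V1) to the product of two counting systems that synchronize on observable labels. The clashing pairs form an upward-closed set, and we can compute a bound $\kappa\ge1$ on the entries of its minimal elements. The \emph{cap} of a configuration replaces all entries above $\kappa$ by $\kappa$. Whether two configurations clash depends only on their caps, and so do the legal and illegal events.

Let $\mathcal A$ be the finite automaton whose states are the caps, whose initial states are the caps of the initial configurations, and which has a transition under $\tau$ between two caps if the counting system has one between some configurations with these caps. By induction, two states of $\mathcal A$ reached by strings with the same $\PT$-image do not clash.

The supervisor is the observer of $\mathcal A$: its state is the set of the states of $\mathcal A$ reachable by strings with the observed $\PT$-image. It disables the controllable events that are illegal in some member of this set. After $s\in K_n$, the set contains the cap of every configuration reached by $s$. An event that is illegal in such a configuration is controllable by achievability, and so it is disabled. An event that is legal there is enabled, because no two members clash.
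\end{proof}

\begin{corollary}\label{cor:roc}
If $(H,E)$ is achievable and $R$ is ROC for every $L_n$, then one template supervisor achieves all $K_n$.
\end{corollary}
\begin{proof}
Suppose that there is a template conflict. Applying ROC to $s\tau_i$ and $R(t\tau_j)$ gives a string $t'\tau_{j'}\in L_N$ with $R(t')=R(t)$ and $P(t')=P(s)$. By Lemma~\ref{lem:box}, the configurations reachable with the observation $P(s)$ form a coherent box. It has a member in which $\tau_i$ is legal and one in which $\tau_{j'}$ is illegal. Being a box, it also has a member in which both are possible. There they are both legal or both illegal, which contradicts coherence. Hence Proposition~\ref{prop:templ} applies.
\end{proof}

\section{The Trichotomy and Its Complexity}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $(H,E)$ be achievable. Then exactly one of the following holds.
\begin{enumerate}
\item There is no template conflict, $\sz(n)=O(1)$, and a computable template supervisor achieves all $K_n$.
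\item There is a template conflict but no replicable conflict, $\sz(n)=n^{\Theta(1)}$, and a computable register supervisor achieves all $K_n$.
\item There is a replicable conflict, $\sz(n)=2^{\Theta(n)}$, and $K_n$ is achieved with $dn+O(1)$ bits of state and $O(n)$ operations per observed event.
\end{enumerate}
\end{theorem}
\begin{proof}
Case 1 is Proposition~\ref{prop:templ}, case 2 combines Propositions~\ref{prop:root} and~\ref{prop:reg}, and case 3 combines Proposition~\ref{prop:exp} and Theorem~\ref{thm:upper}. The conditions on conflicts cover all possibilities, and the bounds exclude each other.
\end{proof}

\begin{table}
\caption{Smallest exact supervisors for achievable pairs.}
\label{tab:main}
\centering
\begin{tabular}{lll}
\toprule
Conflicts & States & Supervisor remembers \\
\midrule
no template conflict & $O(1)$ & no names \\
template, none replicable & $n^{\Theta(1)}$ & boundedly many names \\
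replicable & $2^{\Theta(n)}$ & $d$ bits per agent \\
\bottomrule
\end{tabular}
\end{table}

All three cases occur in Example~\ref{ex:sort}. For $E_1$, a template supervisor remembers the kind of the only loaded part and whether its robot is docked. For $E_2$, the strings $a_1b_2c_1u_1$ and $a_1b_2c_2v_2$ with the events $l_1$ and $l_2$ form a template conflict. There is no replicable conflict, because only the state $0$ can be held by more than two agents. For $E_\infty$, the initial configuration without agents and the states $1$ and $2$ form a replicable conflict.

\begin{theorem}\label{thm:complexity}
Deciding whether $(H,E)$ is achievable is in \EXPSPACE. For each case of Theorem~\ref{thm:main}, deciding whether an achievable pair falls into it is \EXPSPACE-complete, even for deterministic templates.
\end{theorem}
\begin{proof}
\emph{Membership.} Precede each VASS by a phase that creates arbitrarily many initial tokens. An illegal uncontrollable event is then detected by coverability in the counting system, a conflict of initial configurations by coverability in the twin system, and a template conflict by coverability in the product used in Proposition~\ref{prop:templ}. All three systems have polynomial size, and (V2) applies.

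For replicable conflicts, fix $p$ and $q$, and consider a VASS with four phases and two additional counters $z,z'$. First, it simulates the counting system up to some control state $y$. Second, it repeatedly either removes one token from $p$ and one from $q$ and increments $z$, or moves a token from a counter $r$ to the counter $(r,r)$ of the twin system. Third, it adds one token to $(p,q)$ and simulates the twin system from $(y,y)$. Fourth, if the target from the proof of Lemma~\ref{lem:small} is reached, it moves tokens from $z$ to $z'$.

The counter $z'$ can reach a value $m\ge1$ if and only if there is an $\alpha$ such that $\alpha+p$ conflicts with $\alpha+q$ and $\alpha$ together with $m$ agents in $p$ and $m$ agents in $q$ is coverable. A replicable conflict on $p,q$ thus makes $z'$ unbounded. Conversely, the value $m=k$ yields a replicable conflict by Lemma~\ref{lem:pump}. We apply (V2) for each of the $d^2$ pairs.

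\emph{Hardness.} Take a VASS and a target state as in (V3), and delete the transitions leaving the target. Extend the template of Example~\ref{ex:sort} by one state for each counter, and by one observable and controllable event for each transition of the VASS. An increment moves an agent from $0$ to the state of the counter, a decrement moves it back, and any other transition loops at $0$. The specification is the control graph of the VASS, with the target identified with the initial state of $E_m$, where $m\in\{2,\infty\}$.

This pair is achievable: the supervisor follows the control graph and then acts as in Example~\ref{ex:sort}. If the target is unreachable, the control graph gives a template supervisor. Otherwise, the target is reached with some number $n_0$ of agents, and the other agents then form the plant of the example. The size for $n$ agents is then at least that of the example for $n-n_0$ agents, and it exceeds that of the example for $n$ agents by at most a constant. Distinguishing case 1 from case 2, and case 1 from case 3, is therefore \EXPSPACE-hard. The claim follows because \EXPSPACE is closed under complement.
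\end{proof}

\section{Limits of the Trichotomy}\label{sec:limits}
We assumed that the agents share no events and that the specification is achievable. One construction shows that even Theorem~\ref{thm:upper} needs both assumptions.

Let the template have the initial states $b\in\{0,1\}$, which represent a hidden bit, and the transitions
\[
  b\xrightarrow{\mathit{in}}b'\xrightarrow{u^b}b''\xrightarrow{\mathit{out}}b,\quad
  b\xrightarrow{\#}b,\quad
  b\xrightarrow{r^b}q\xrightarrow{c}q\,.
\]
The events $u^0,u^1$ are unobservable and uncontrollable, and the others are observable and controllable. An agent reports its bit to the specification by $u^b$, and announces it to the supervisor by $r^b$. Let $B=(\mathit{in}\,\{u^0,u^1\}\,\mathit{out})^*\#$ be the set of \emph{blocks}, and let $B_1$ consist of the blocks that contain $u^1$. The specification is the prefix closure of
\[
  B^*\{r^0,r^1\}^*\ \cup\ B_1^*\{r^0,r^1\}^*c\,.
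\]

\begin{proposition}\label{prop:double}
For this template and specification, and for $n\ge2$, the following supervisors exist and need at least $2^{\binom{n}{\lfloor n/2\rfloor}}$ states:
\begin{enumerate}
\item an exact supervisor, if $c$ is a single event on which all agents synchronize;
\item a supervisor with the largest closed loop contained in $K_n$, if all events are private.
\end{enumerate}
\end{proposition}
\begin{proof}
Along a legal string, at most one agent is between $\mathit{in}$ and $\mathit{out}$. Hence the events $u^b$ are legal whenever they are possible, and the legality of any possible event other than $c$ is determined by the observation. Once all agents have announced their bits, the observation determines the legality of $c$ as well. In part 1, $c$ is possible only then, so an exact supervisor exists. In part 2, the unobservable events cannot be disabled. The largest closed loop is therefore obtained by disabling the illegal events other than $c$, and by disabling $c_i$ whenever it is illegal after some legal string with the current observation.

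For a family $\mathcal F$ of $\lfloor n/2\rfloor$-element sets of agents, let $x_{\mathcal F}$ be an observation with one block for each $C\in\mathcal F$, in which exactly the agents of $C$ report. Let $C\in\mathcal F\setminus\mathcal F'$. Continue both $x_{\mathcal F}$ and $x_{\mathcal F'}$ by letting the agents of $C$ announce $0$ and all others $1$. Both observations occur in the closed loop. After the first, $c$ is illegal because of the block of $C$. After the second, it is legal, because each set of $\mathcal F'$ contains an agent outside $C$. Thus distinct families lead to distinct states.
\end{proof}

Without achievability, decidability is lost as well. The next result concerns complete observation, where ROC always holds~\cite{Mas26}.

\begin{proposition}\label{prop:undec}
There is a deterministic five-state template with all events observable for which it is undecidable, given $E$, whether some template supervisor has the supremal controllable sublanguage of $K_n$ as its closed loop for every $n$.
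\end{proposition}
\begin{proof}
The template has the states $0,\dots,4$, with $0$ initial. For $j=1,\dots,4$, the event $\mathit{inc}^j$ leads from $0$ to $j$, the event $\mathit{dec}^j$ leads back, and $t^j$ loops at $j$. An event $z$ loops at every state. Only the events $t^j$ are uncontrollable.

Given a deterministic four-counter machine started with zero counters, let the instructions be states of $E$. An increment of counter $j$ is a transition under $\mathit{inc}^j$. A test of counter $j$ has a transition under $\mathit{dec}^j$ for the nonzero branch, and a path labeled by $zz$ through an auxiliary state for the zero branch. All states have loops under all $t^j$, except that $t^j$ is missing at the auxiliary states of the tests of counter $j$.

The supremal controllable sublanguage admits a zero branch exactly when no agent is in the tested state. Up to the events $t^j$, it thus consists of those prefixes of the event sequence of the machine that $n$ agents can execute. If the machine halts, it is generated for all $n$ by the template supervisor that follows this finite sequence and enables, among the controllable events, only the next one. Conversely, assume that a template supervisor generates it for all $n$. Along the sequence, the states of the supervisor and of $E$ determine the next event, since a test takes the zero branch exactly when $z$ is enabled. The sequence is then finite or ultimately periodic.

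Now take a two-counter machine, and insert after each instruction a routine that increments counter 3 and moves its content to counter 4 and back. If the machine does not halt, then $\mathit{dec}^4$ occurs infinitely often and with unbounded gaps, so the sequence is not ultimately periodic. Hence the template supervisor exists if and only if the machine halts, which is undecidable~\cite{Min67}.
\end{proof}

\section{Conclusion}\label{sec:concl}
For agents without shared events and an achievable prefix-closed specification over the template, an exact supervisor has to remember no names, boundedly many names, or a constant amount of information per agent. Which of these is the case is decidable from the template and the specification. In particular, template supervisors are complete for this setting: whenever supervisors of bounded size exist, the relabeling provides one.

The absence of shared events does not imply ROC, but it has a different consequence. The hidden moves of different agents can be recombined freely, and observability then forces state estimates to be products in which, up to equivalence, only boundedly many agents are correlated with the specification. A single shared event destroys this structure.

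We have not optimized the constants, which come from coverability computations and may be very large. Determining the exact degree in the polynomial case and the exact base in the exponential case remains open, as does the extension to nonblocking control.

\end{document}
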